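\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Riccati Solution of a Discrete-time Mean-field Stochastic Linear-quadratic Problem with Financial Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a finite-horizon mean-field linear-quadratic problem in which a controlled state tracks an uncontrolled one. The multiplicative noises are martingale differences with deterministic conditional second moments, and the controls do not anticipate them. For positive semidefinite state weights and positive definite control weights, Li, Tai and Tian expressed the unique optimal control through six Riccati difference equations. We give a short self-contained proof. Its one probabilistic step is a substitution rule for a mean--variance form of random matrices. By this rule the six equations are the blocks of two Schur complements, and a single matrix identity gives their solvability, the optimality of the feedback and its uniqueness. The same proof covers multidimensional noises, and an asset-liability example follows.
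\end{abstract}

\section{Introduction}

The subject of this paper is the discrete-time mean-field linear-quadratic (LQ) problem of Li, Tai and Tian \cite{LTT}. It has a controlled state, such as an asset, and an uncontrolled state, such as a liability. `Mean-field' means that the expectations of the states and of the control enter both the linear dynamics and the quadratic cost. The main result, \cite[Theorem 4.2]{LTT}, assumes positive semidefinite state weights and positive definite control weights. It says that the unique optimal nonanticipative control is a linear feedback determined by six Riccati equations.

Several methods are available for such problems. Yong \cite{Yong} obtains two Riccati equations in continuous time by decoupling an optimality system. Elliott et al.\ \cite{ELN} treat discrete time by Hilbert space optimization, operator Riccati equations, the matrix minimum principle and completion of squares, and \cite{LTT} carries these methods over to two states. Ni et al.\ \cite{NZL} allow indefinite weights, minimizing quadratic forms in the means and centered parts of the state and control. Pham and Wei \cite{PW} apply dynamic programming to the law of the state, with a value function made of a variance and a quadratic function of the mean. Zhang and Qi \cite{ZQ} use a maximum principle, and Song and Liu \cite{SL} characterize open-loop and closed-loop solvability. Hounkpe et al.\ \cite{HFG} split a continuous-time problem with additive noise into two decoupled problems. On the financial side, Cui et al.\ \cite{CLL} solve mean-variance portfolio problems through a mean-field formulation.

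The shortest earlier route to the theorem that we know is completion of squares, as in \cite{ELN} and \cite[Section 4.3]{LTT}. It takes the Riccati equations as given and writes out the mean and centered dynamics of both states. Six quadratic or bilinear terms must then be expanded along these dynamics and regrouped into squares. The positivity of the matrices being inverted comes from a separate calculation.

We reach the same final identity without the expansion, the regrouping or the separate calculation. The idea is to evaluate the mean--variance form on the \emph{random coefficient matrices} as well as on the state. The form then obeys a substitution rule (Lemma \ref{lem}), whose proof is the vanishing of one cross term. What remains is to take a Schur complement and to sum over time. Since the rule does not involve the number of noises, we also obtain \cite[Theorem 4.3]{LTT}, whose proof is omitted there.

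The theorems are those of \cite{LTT}, and the tools have known sources. The splitting into mean and centered part, and the corresponding form of the value, are found in \cite{Yong,ELN,NZL,PW}. Without mean-field terms, it is classical to stack state and control and to read the Riccati step as a Schur complement; see Ait Rami et al.\ \cite{ACZ} and, for the random-matrix notation that we follow, Du et al.\ \cite[(1.4)--(1.7)]{DMZ}. Our contribution is the substitution rule in this form, which carries that classical argument over to the mean-field problem. No result of the cited papers is used in the proofs.

Section 2 states the problem and Section 3 fixes the notation. Section 4 presents the substitution rule and the optimal control. Section 5 treats the financial example, and Section 6 concludes. The Appendix contains the proofs for Section 4.

\section{Problem Formulation}

Fix a horizon $N\ge1$, and put $\mathbb N=\{0,\dots,N-1\}$ and $\bar{\mathbb N}=\{0,\dots,N\}$. The states $x_k,y_k\in\mathbb R^n$ and the control $u_k\in\mathbb R^m$ satisfy, for $k\in\mathbb N$,
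\begin{equation}\label{system}
\left\{\begin{aligned}
x_{k+1}&=A_kx_k+\bar A_k\E x_k+B_ku_k+\bar B_k\E u_k\\
&\quad+(C_kx_k+\bar C_k\E x_k+D_ku_k+\bar D_k\E u_k)w_k,\\
y_{k+1}&=F_ky_k+\bar F_k\E y_k+(G_ky_k+\bar G_k\E y_k)v_k,\\
x_0&=\zeta^x,\qquad y_0=\zeta^y,
\end{aligned}\right.
\end{equation}
with deterministic coefficient matrices. Let $\F_{-1}\subset\F_0\subset\cdots$ be a filtration such that $\zeta^x,\zeta^y$ are $\F_{-1}$-measurable and the scalar noises $w_k,v_k$ are $\F_k$-measurable, for instance the filtration they generate. For $k\in\mathbb N$ we assume
\begin{equation}\label{noise}
\begin{gathered}
\E[w_k|\F_{k-1}]=\E[v_k|\F_{k-1}]=0,\\
\E[w_k^2|\F_{k-1}]=\E[v_k^2|\F_{k-1}]=1,\qquad \E[w_kv_k|\F_{k-1}]=\rho,
\end{gathered}
\end{equation}
where $\rho$ is a constant. With deterministic symmetric weights, the cost is
\begin{equation}\label{cost}
\begin{aligned}
J(\zeta^x,\zeta^y,u)={}&\sum_{k=0}^{N}\Big(\E\big[(x_k-y_k)^\top Q_k(x_k-y_k)\big]+\E(x_k-y_k)^\top\bar Q_k\,\E(x_k-y_k)\Big)\\
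&+\sum_{k=0}^{N-1}\Big(\E\big[u_k^\top R_ku_k\big]+(\E u_k)^\top\bar R_k\,\E u_k\Big).
\end{aligned}
\end{equation}
The admissible set $\mathcal U_{ad}$ consists of all $u=(u_0,\dots,u_{N-1})$ with $u_k$ square-integrable and $\F_{k-1}$-measurable. Controls that agree almost surely are identified.

\medskip\noindent
\textbf{Problem (MF-LQ).} \emph{Given square-integrable $\zeta^x$ and $\zeta^y$, minimize $J(\zeta^x,\zeta^y,u)$ over $u\in\mathcal U_{ad}$.}

\begin{remark}
Thus $u_k$ is chosen before $(w_k,v_k)$ is seen, as in \cite{ZQ}. The calculations of \cite{LTT} use this convention, and use \eqref{noise} at $k=0$. The definition printed there lets $u_k$ depend on $w_k$. This index has to be corrected, since otherwise the theorem is false. Indeed, take $N=1$, $y\equiv0$, $x_0=1$, $x_1=x_0+u_0w_0$ and $J=\E u_0^2+\E x_1^2$, with $w_0$ a fair random sign. The Riccati feedback is $u_0=0$, with cost $1$, whereas the anticipating control $u_0=-w_0/2$ costs $1/2$.
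\end{remark}

\section{Preliminaries}

A hat denotes the sum of a matrix and its barred companion: $\hat A_k=A_k+\bar A_k$, $\hat Q_k=Q_k+\bar Q_k$, and so on. A tilde denotes centering: $\tilde Y=Y-\E Y$. For a square-integrable random matrix $Y$ and deterministic symmetric matrices $S,T$, define the \emph{mean--variance form}
\begin{equation}\label{V}
V(Y;S,T)=\E[\tilde Y^\top S\tilde Y]+(\E Y)^\top T\,\E Y
=\E[Y^\top SY]+(\E Y)^\top(T-S)\,\E Y .
\end{equation}
This is a symmetric matrix, and a number when $Y$ is a column vector. It is linear in the pair $(S,T)$ and positive semidefinite when $S,T\ge0$. When $S,T>0$, it vanishes only if $Y=0$ almost surely.

\begin{definition}
A square-integrable random matrix is \emph{white} for a $\sigma$-algebra $\mathcal G$ if each entry, and each product of two entries (squares included), has a constant conditional expectation given $\mathcal G$.
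\end{definition}

The only algebra we need is the standard Schur complement identity.

\begin{proposition}\label{schur}
Let $M=\begin{pmatrix}\Lambda&H\\H^\top&W\end{pmatrix}$ be symmetric with $W>0$, and put
\[
\Pi(M)=\Lambda-HW^{-1}H^\top,\qquad K(M)=-W^{-1}H^\top .
\]
Then, for all vectors $z$ and $u$,
\begin{equation}\label{square}
\begin{pmatrix}z\\u\end{pmatrix}^{\!\top}M\begin{pmatrix}z\\u\end{pmatrix}
=z^\top\Pi(M)z+\big(u-K(M)z\big)^\top W\big(u-K(M)z\big).
\end{equation}
In particular, $M\ge0$ implies $\Pi(M)\ge0$.
\end{proposition}

\begin{proof}
Both sides equal $z^\top\Lambda z+2z^\top Hu+u^\top Wu$. For the last assertion, take $u=K(M)z$.
\end{proof}

\section{Optimal Feedback Control via Schur Complements}

We first describe how $V$ changes under one step of a linear mean-field system. We then state the optimal control, for scalar and for multidimensional noises.

\subsection{A Substitution Rule}

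\begin{lemma}\label{lem}
Let $X,Y$ be random matrices of the same size such that the block matrix $(X\ \ Y)$ is white for $\mathcal G$. Let $\xi$ be a square-integrable $\mathcal G$-measurable vector. Then $X\tilde\xi+Y\E\xi$ is square-integrable and, for all deterministic symmetric $S,T$,
\begin{equation}\label{rule}
V\big(X\tilde\xi+Y\E\xi;\,S,T\big)=V\big(\xi;\,V(X;S,S),\,V(Y;S,T)\big).
\end{equation}
\end{lemma}

\noindent The proof is in the Appendix.

\begin{remark}
Taking $X=Y=w_kI$ and $\mathcal G=\F_{k-1}$ gives $V(w_k\xi;S,T)=V(\xi;S,S)$. The noise turns the mean into variance, which is why $S_{k+1}$ appears in the equations for $T_k$ below. It is also why the classical proof cannot simply be repeated with operators in place of matrices. That would give $V(\xi;S,T)$ on the right. The operator computation in \cite[Section 4.2]{LTT} makes this replacement, although the six equations stated there are correct.
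\end{remark}

\subsection{Optimal Control via Riccati Equations}

To shorten the formulas, we drop the index $k$ from the coefficients, the weights and the matrices $W^{(i)},H^{(j)}$ when only one time step is involved.

\begin{theorem}[{\cite[Theorem 4.2]{LTT}}]\label{main}
Suppose that
\begin{equation}\label{signs}
Q_k\ge0,\quad \hat Q_k\ge0\quad(k\in\bar{\mathbb N}),\qquad R_k>0,\quad \hat R_k>0\quad(k\in\mathbb N).
\end{equation}
Starting from $S^x_N=-S^{xy}_N=S^y_N=Q_N$ and $T^x_N=-T^{xy}_N=T^y_N=\hat Q_N$, consider the Riccati equations
\begin{equation}\label{riccati}
\left\{\begin{aligned}
S^x_k&=Q+A^\top S^x_{k+1}A+C^\top S^x_{k+1}C-H^{(1)}(W^{(1)})^{-1}(H^{(1)})^\top,\\
S^{xy}_k&=-Q+F^\top S^{xy}_{k+1}A+\rho G^\top S^{xy}_{k+1}C-H^{(3)}(W^{(1)})^{-1}(H^{(1)})^\top,\\
S^y_k&=Q+F^\top S^y_{k+1}F+G^\top S^y_{k+1}G-H^{(3)}(W^{(1)})^{-1}(H^{(3)})^\top,\\
T^x_k&=\hat Q+\hat A^\top T^x_{k+1}\hat A+\hat C^\top S^x_{k+1}\hat C-H^{(2)}(W^{(2)})^{-1}(H^{(2)})^\top,\\
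T^{xy}_k&=-\hat Q+\hat F^\top T^{xy}_{k+1}\hat A+\rho\hat G^\top S^{xy}_{k+1}\hat C-H^{(4)}(W^{(2)})^{-1}(H^{(2)})^\top,\\
T^y_k&=\hat Q+\hat F^\top T^y_{k+1}\hat F+\hat G^\top S^y_{k+1}\hat G-H^{(4)}(W^{(2)})^{-1}(H^{(4)})^\top,
\end{aligned}\right.
\end{equation}
where
\begin{equation}\label{WH}
\begin{aligned}
W^{(1)}&=R+B^\top S^x_{k+1}B+D^\top S^x_{k+1}D,&
W^{(2)}&=\hat R+\hat B^\top T^x_{k+1}\hat B+\hat D^\top S^x_{k+1}\hat D,\\
H^{(1)}&=A^\top S^x_{k+1}B+C^\top S^x_{k+1}D,&
H^{(2)}&=\hat A^\top T^x_{k+1}\hat B+\hat C^\top S^x_{k+1}\hat D,\\
H^{(3)}&=F^\top S^{xy}_{k+1}B+\rho G^\top S^{xy}_{k+1}D,&
H^{(4)}&=\hat F^\top T^{xy}_{k+1}\hat B+\rho\hat G^\top S^{xy}_{k+1}\hat D.
\end{aligned}
\end{equation}
Then $W^{(1)}_k,W^{(2)}_k>0$ for all $k\in\mathbb N$, so the recursion is well defined, and the matrices
\[
S_k=\begin{pmatrix}S^x_k&(S^{xy}_k)^\top\\S^{xy}_k&S^y_k\end{pmatrix},\qquad
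T_k=\begin{pmatrix}T^x_k&(T^{xy}_k)^\top\\T^{xy}_k&T^y_k\end{pmatrix}
\]
are positive semidefinite. Problem (MF-LQ) has exactly one optimal control, given by
\begin{equation}\label{feedback}
\begin{aligned}
u_k^*={}&-(W_k^{(1)})^{-1}\big[(H_k^{(1)})^\top(x_k-\E x_k)+(H_k^{(3)})^\top(y_k-\E y_k)\big]\\
&-(W_k^{(2)})^{-1}\big[(H_k^{(2)})^\top\E x_k+(H_k^{(4)})^\top\E y_k\big],\qquad k\in\mathbb N.
\end{aligned}
\end{equation}
The optimal cost is $V(\zeta;S_0,T_0)$, where $\zeta$ is the column vector $(\zeta^x,\zeta^y)$.
\end{theorem}

\noindent The proof is in the Appendix.

\begin{remark}
The control \eqref{feedback} is linear in $x_k,\E x_k,y_k,\E y_k$. It is therefore also the unique optimum among such feedback controls, the class treated by the matrix minimum principle in \cite[Theorem 4.1]{LTT}.
\end{remark}

Now let $w_k,v_k$ take values in $\mathbb R^d$, and let the two noise terms in \eqref{system} be
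\[
\sum_{i=1}^d(C^i_kx_k+\bar C^i_k\E x_k+D^i_ku_k+\bar D^i_k\E u_k)w^i_k,
\qquad
\sum_{i=1}^d(G^i_ky_k+\bar G^i_k\E y_k)v^i_k .
\]
In place of \eqref{noise}, assume that $w_k,v_k$ have conditional mean zero given $\F_{k-1}$, and that
\[
\alpha_k=\E[w_kw_k^\top|\F_{k-1}],\qquad
\beta_k=\E[v_kv_k^\top|\F_{k-1}],\qquad
\gamma_k=\E[w_kv_k^\top|\F_{k-1}]
\]
are deterministic.

\begin{theorem}[{\cite[Theorem 4.3]{LTT}}]\label{multi}
For this system and under \eqref{signs}, Theorem \ref{main} holds with the following replacements in \eqref{riccati} and \eqref{WH}. Here $U,Z\in\{C,D\}$, and the terms with hats are replaced in the same way:
\begin{equation}\label{replace}
\begin{aligned}
U^\top S^x_{k+1}Z&\ \longrightarrow\ \textstyle\sum_{i,j}\alpha_k^{ij}(U^i)^\top S^x_{k+1}Z^j,\\
\rho G^\top S^{xy}_{k+1}Z&\ \longrightarrow\ \textstyle\sum_{i,j}\gamma_k^{ji}(G^i)^\top S^{xy}_{k+1}Z^j,\\
G^\top S^y_{k+1}G&\ \longrightarrow\ \textstyle\sum_{i,j}\beta_k^{ij}(G^i)^\top S^y_{k+1}G^j .
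\end{aligned}
\end{equation}
\end{theorem}

\noindent The proof is in the Appendix. In \cite{LTT} the matrix $\gamma_k$ is taken positive semidefinite, so that $\gamma_k^{ji}=\gamma_k^{ij}$. This is not needed here.

\section{An Example}

We apply Theorem \ref{multi} to the asset-liability model of \cite[Section 5]{LTT}.

\subsection{Example Setting}

The scalar asset $x_k$ and liability $y_k$ evolve by
\[
x_{k+1}=a_kx_k+r_ku_k,\qquad y_{k+1}=f_ky_k .
\]
Here $a_k,f_k$ are constants, and the row vector $r_k$ of $m$ excess returns has mean $b_k$ and covariance $\Sigma_k$. The $r_k$ are independent of one another and of the initial values. The cost is
\[
\sum_{k=0}^{N-1}\E[u_k^\top R_ku_k]+q\,\E\big[(x_N-y_N)^2\big]+\bar q\,\big(\E(x_N-y_N)\big)^2,
\]
with $R_k>0$, $q\ge0$ and $q+\bar q\ge0$. In Theorem \ref{multi}, take $w_k=(r_k-b_k)^\top$, $v_k=0$, $A_k=a_k$, $B_k=b_k$ and $F_k=f_k$. Let $D_k^i$ be the $i$th unit row vector, and set the other system coefficients to zero. Then
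\[
W_k^{(1)}=R_k+S^x_{k+1}(b_k^\top b_k+\Sigma_k),\qquad
W_k^{(2)}=R_k+T^x_{k+1}b_k^\top b_k+S^x_{k+1}\Sigma_k,
\]
and the unique optimal strategy is
\[
u_k^*=-(W_k^{(1)})^{-1}b_k^\top\big(a_kS^x_{k+1}\tilde x_k+f_kS^{xy}_{k+1}\tilde y_k\big)
-(W_k^{(2)})^{-1}b_k^\top\big(a_kT^x_{k+1}\E x_k+f_kT^{xy}_{k+1}\E y_k\big).
\]

\subsection{Numerical Results}

Let $N=2$, $m=1$ and $a_k=f_k=b_k=\Sigma_k=R_k=q=\bar q=1$. Then $S_k^x=-S_k^{xy}=S_k^y=s_k$ and $T_k^x=-T_k^{xy}=T_k^y=t_k$, with
\[
(s_2,s_1,s_0)=\big(1,\tfrac23,\tfrac{10}{21}\big),\qquad (t_2,t_1,t_0)=\big(2,1,\tfrac58\big).
\]
In terms of the surplus $p_k=x_k-y_k$, the optimal strategy is
\[
u_0^*=-\tfrac27\tilde p_0-\tfrac38\E p_0,\qquad u_1^*=-\tfrac13\tilde p_1-\tfrac12\E p_1 .
\]
For $p_0=1$, its cost $\E u_0^2+\E u_1^2+\operatorname{Var}p_2+2(\E p_2)^2$ equals $(36+29+45+50)/256=5/8$, in agreement with $t_0$.

\section{Conclusion}

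Under \eqref{signs}, Problem (MF-LQ) is solved by one substitution rule and the Schur complement identity. The rule accounts for the mean-field terms and the noises. The identity supplies the Riccati equations, their solvability and the unique optimal feedback. The particular form of the two state equations enters only when the blocks of a matrix product are named.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem}}

Put $\mu=\E\xi$ and $\eta=X\tilde\xi+Y\mu$. Conditioning on $\mathcal G$ gives $\E[X_{ij}^2\tilde\xi_j^2]=\E[X_{ij}^2]\,\E[\tilde\xi_j^2]<\infty$. Hence $\eta$ is square-integrable, and we may condition on $\mathcal G$ in each product below.

Since $\E[X\tilde\xi]=\E X\,\E\tilde\xi=0$, we have $\E\eta=(\E Y)\mu$ and $\tilde\eta=X\tilde\xi+\tilde Y\mu$. The cross term in $\E[\tilde\eta^\top S\tilde\eta]$ is $2(\E\tilde\xi)^\top\E[X^\top S\tilde Y]\mu=0$. Therefore
\[
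V(\eta;S,T)=\E\big[\tilde\xi^\top\,\E[X^\top SX]\,\tilde\xi\big]
+\mu^\top\big(\E[\tilde Y^\top S\tilde Y]+(\E Y)^\top T\,\E Y\big)\mu ,
\]
which is \eqref{rule} by \eqref{V}. \hfill$\square$

\subsection*{Proof of Theorem \ref{main}}

Form the column vectors $z_k=(x_k,y_k)$ and $\xi_k=(x_k,y_k,u_k)$, and put
\[
X_k=\begin{pmatrix}A+w_kC&0&B+w_kD\\0&F+v_kG&0\end{pmatrix},\qquad
L_k=\begin{pmatrix}Q&-Q&0\\-Q&Q&0\\0&0&R\end{pmatrix}.
\]
Define $\hat X_k,\hat L_k$ by putting a hat on every coefficient and weight. By \eqref{noise}, the matrix $(X_k\ \ \hat X_k)$ is white for $\F_{k-1}$. The system \eqref{system} and the cost \eqref{cost} read
\begin{equation}\label{compact}
z_{k+1}=X_k\tilde\xi_k+\hat X_k\E\xi_k,\qquad
J=\sum_{k=0}^{N-1}V(\xi_k;L_k,\hat L_k)+V(z_N;S_N,T_N).
\end{equation}

\emph{The Riccati equations.} By \eqref{signs}, the matrices $L_k,\hat L_k,S_N,T_N$ are positive semidefinite. Suppose that $S_{k+1},T_{k+1}\ge0$, and set
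\[
M_k^{(1)}=L_k+V(X_k;S_{k+1},S_{k+1})\ \ge L_k,\qquad
M_k^{(2)}=\hat L_k+V(\hat X_k;S_{k+1},T_{k+1})\ \ge\hat L_k .
\]
For symmetric $S,P$ partitioned like $S_k$, block multiplication and \eqref{noise} show that $L_k+V(X_k;S,P)$ is the symmetric matrix
\begin{equation}\label{blocks}
{\small\setlength{\arraycolsep}{4pt}
\begin{pmatrix}
Q+A^\top P^xA+C^\top S^xC&*&A^\top P^xB+C^\top S^xD\\
-Q+F^\top P^{xy}A+\rho G^\top S^{xy}C&Q+F^\top P^yF+G^\top S^yG&F^\top P^{xy}B+\rho G^\top S^{xy}D\\
{*}&*&R+B^\top P^xB+D^\top S^xD
\end{pmatrix}},
\end{equation}
and likewise with hats. Thus the last block columns of $M_k^{(1)}$ and $M_k^{(2)}$ are the two columns of \eqref{WH}. In particular, $W_k^{(1)}\ge R_k>0$ and $W_k^{(2)}\ge\hat R_k>0$. Block by block, \eqref{riccati} and \eqref{feedback} say that
\[
S_k=\Pi(M_k^{(1)}),\qquad T_k=\Pi(M_k^{(2)}),\qquad
u_k^*=K(M_k^{(1)})\tilde z_k+K(M_k^{(2)})\E z_k .
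\]
Proposition \ref{schur} gives $S_k,T_k\ge0$, so the induction continues down to $k=0$.

\emph{Optimality and uniqueness.} Let $u\in\mathcal U_{ad}$. By \eqref{compact}, Lemma \ref{lem} and induction, each $z_k$ is square-integrable and $\F_{k-1}$-measurable. Put
\[
e_k=u_k-K(M_k^{(1)})\tilde z_k-K(M_k^{(2)})\E z_k ,
\]
so that $\tilde e_k=\tilde u_k-K(M_k^{(1)})\tilde z_k$ and $\E e_k=\E u_k-K(M_k^{(2)})\E z_k$. Apply Lemma \ref{lem}, and then apply \eqref{square} to $\tilde\xi_k$ and to $\E\xi_k$:
\begin{align*}
V(\xi_k;L_k,\hat L_k)+V(z_{k+1};S_{k+1},T_{k+1})
&=V(\xi_k;M_k^{(1)},M_k^{(2)})\\
&=V(z_k;S_k,T_k)+V(e_k;W_k^{(1)},W_k^{(2)}).
\end{align*}
Summing over $k\in\mathbb N$ gives
\[
J(\zeta^x,\zeta^y,u)=V(\zeta;S_0,T_0)+\sum_{k=0}^{N-1}V(e_k;W_k^{(1)},W_k^{(2)}).
\]
Since $W_k^{(1)},W_k^{(2)}>0$, we have $J\ge V(\zeta;S_0,T_0)$, with equality exactly when every $e_k$ vanishes almost surely, that is, when \eqref{feedback} holds. Running \eqref{feedback} and \eqref{system} forward from $z_0=\zeta$ determines exactly one such control. It is admissible: if $z_k$ is square-integrable and $\F_{k-1}$-measurable, then so is $u_k^*$, and $z_{k+1}$ is $\F_k$-measurable and square-integrable by Lemma \ref{lem}. \hfill$\square$

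\subsection*{Proof of Theorem \ref{multi}}

In $X_k$, replace $w_kC$, $w_kD$ and $v_kG$ by $\sum_iw_k^iC^i$, $\sum_iw_k^iD^i$ and $\sum_iv_k^iG^i$, and do the same in $\hat X_k$. Then \eqref{compact} holds, and $(X_k\ \ \hat X_k)$ is still white for $\F_{k-1}$. Since $\E[w_k^iw_k^j]=\alpha_k^{ij}$, $\E[v_k^iw_k^j]=\gamma_k^{ji}$ and $\E[v_k^iv_k^j]=\beta_k^{ij}$, the entries of \eqref{blocks} change exactly as in \eqref{replace}. The rest of the preceding proof applies word for word. \hfill$\square$

\end{document}
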